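\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ba}{\bar{\bm a}}
\newcommand{\bx}{\bar{\bm x}}
\newcommand{\bu}{\bar{\bm u}}
\newcommand{\bz}{\bar{\bm z}}
\newcommand{\blam}{\bar{\bm\lambda}}
\newcommand{\bmu}{\bar{\bm\mu}}
\newcommand{\bnu}{\bar{\bm\nu}}
\newcommand{\tlam}{\tilde{\bm\lambda}}
\newcommand{\tmu}{\tilde{\bm\mu}}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{A Short Proof of the Covector Mapping Theorem for Bernstein Discretization at the Control Points}
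\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an optimal control problem is discretized by Bernstein polynomials, with the constraints imposed at the control points, the discrete multipliers can be rescaled to estimate the costate. The Covector Mapping Theorem of Cichella, Kaminer, Walton, Hovakimyan and Pascoal makes this precise. Samples of an extremal with continuous control and multipliers solve a relaxed Karush--Kuhn--Tucker (KKT) system, and suitably convergent solutions of that system, with vanishing tolerances, tend to an extremal.
This paper gives a simpler proof. In terms of weighted averages of neighboring coefficients, the discrete dynamics and the state stationarity conditions telescope. One summation then yields the state equation, the costate equation and both transversality conditions. The proof assumes continuously differentiable data and, as in the original theorem, uniform convergence of the primal and scaled dual control polygons and convergence of the end point multiplier. Three of the original hypotheses are not needed: convergence of the slopes of the polygons, differentiability of their limits, and Lipschitz continuity of the gradients of the data.
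\end{abstract}

\section{Introduction}\label{sec:intro}

Motion planning for autonomous vehicles leads to constrained optimal control problems that can rarely be solved by hand. A direct method replaces such a problem by a nonlinear program (NLP), and the theory of consistent approximations \cite{polak} asks whether solutions of the NLP approach those of the original problem. The same question arises for the dual variables, which are needed to test a computed trajectory against the necessary conditions of optimality. A rule that turns the multipliers of the NLP into a costate is called a \emph{covector mapping}. Such rules are known for Runge--Kutta methods \cite{hager} and for pseudospectral methods \cite{fahroo,gong}.

Bernstein polynomials are attractive in this setting because a trajectory stays in the convex hull of its control points \cite{farouki,cichella2021}. Covector mapping theorems for them were first given for constraints evaluated at time nodes along the polynomials \cite{cichella2018,cichella2022}, and were extended to mixed Bernstein--Fourier approximants in \cite{mudrik}. Recently, Cichella, Kaminer, Walton, Hovakimyan and Pascoal \cite{source} proved such a theorem for constraints imposed at the control points. Theirs is the only proof of that result known to us. It expresses the columns, the interior rows and the two extreme rows of the differentiation matrix through the slopes of a control polygon. It then assumes that these slopes converge, and recovers the state equation, the costate equation and the transversality conditions by separate estimates.

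The present paper proves the theorem of \cite{source} by summing the discrete equations before taking the limit. We show that the differentiation matrix and its transpose both act by taking differences of consecutive weighted averages, and that the transversality data fit in as the first and last terms of the averaged multiplier sequence. The sum therefore telescopes, and its limit is the integral form of the state--costate boundary value problem. For continuously differentiable data and vanishing tolerances, this shows that a uniform limit of the coefficients and scaled multipliers, with convergent end point multiplier, is an extremal. As in \cite{source}, the existence of the limit is assumed. No assumption on slopes is made. For the converse direction we keep the sampling argument of \cite{source}.

The ingredients have well-known origins. The averaging of the state is degree elevation, and the resulting identity is a form of the classical antiderivative formula for Bernstein polynomials \cite{farouki}, which also underlies the integration-based transcription in \cite{gorman}. Passing to the limit in a summed scheme is the argument of the Cauchy--Peano existence theorem \cite{coddington} and, for conservation laws, of Lax and Wendroff \cite{lax}. Changing the discrete adjoint variables to reveal a familiar scheme is an idea used by Hager \cite{hager}. What we add is the averaging of the multipliers that puts all the state stationarity conditions, including the two at the end points, in telescoping form.

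Section~\ref{sec:background} fixes the notation and recalls one classical estimate. Section~\ref{sec:problem} states the optimal control problem and its discretization. Section~\ref{sec:costate} gives their optimality conditions and derives the telescoping form. The Covector Mapping Theorem is proved in Section~\ref{sec:results}. Section~\ref{sec:examples} examines the hypotheses through two examples, and Section~\ref{sec:conclusions} concludes.

\section{Notation and mathematical background}\label{sec:background}

Vectors and gradients are columns, vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm. For a continuous function $\bm a$ on $[0,1]$ we write
\[
\|\bm a\|_\infty=\max_t\|\bm a(t)\|,\qquad W_a(\delta)=\max_{|s-t|\le\delta}\|\bm a(s)-\bm a(t)\| .
\]
Given an integer $N\ge1$, put $t_k=k/N$ and $w=1/(N+1)$. The Bernstein polynomial with coefficients, or control points, $\ba_0,\dots,\ba_N$ is
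\[
\bm a_N(t)=\sum_{k=0}^N\ba_k\,b_{k,N}(t),\qquad b_{k,N}(t)=\binom Nk t^k(1-t)^{N-k}.
\]
The dependence of the coefficients on $N$ is not displayed. The control polygon is the piecewise linear interpolant of the points $(t_k,\ba_k)$. The $k$th coefficient of $\dot{\bm a}_N$ in the same basis is $\sum_{j}\ba_jD_{j,k}$, where the differentiation matrix $(D_{j,k})_{j,k=0}^N$ is tridiagonal with
\begin{equation}\label{eq:D}
D_{k,k-1}=N+1-k,\qquad D_{k,k}=2k-N,\qquad D_{k,k+1}=-(k+1).
\end{equation}

The following estimate is classical \cite{lorentz}. It is used only to pass from coefficients to polynomials.

\begin{lem}[Bernstein approximation]\label{lem:bernstein}
For any continuous $\bm a:[0,1]\to\IR^n$ and any coefficients $\ba_0,\dots,\ba_N\in\IR^n$,
\[
\|\bm a_N-\bm a\|_\infty\le\max_k\|\ba_k-\bm a(t_k)\|+\tfrac54W_a(N^{-1/2}).
\]
If $\bm a\in\cC^2$, the last term can be replaced by $\|\ddot{\bm a}\|_\infty/(8N)$.
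\end{lem}

\begin{proof}
The weights $b_{k,N}(t)$ form a binomial distribution on the nodes $t_k$, with mean $t$ and variance $t(1-t)/N\le1/(4N)$. Replacing each $\ba_k$ by $\bm a(t_k)$ thus costs at most the first term. With $r=\sqrt N|t_k-t|$, cutting the interval between $t$ and $t_k$ into $\lceil r\rceil\le1+r^2$ equal parts gives
\[
\|\bm a(t_k)-\bm a(t)\|\le\big(1+N(t_k-t)^2\big)W_a(N^{-1/2}).
\]
Now average over $k$. If $\bm a\in\cC^2$, average instead the Taylor expansion of $\bm a(t_k)$ at $t$. Its linear term has mean zero, and its remainder has norm at most $\frac12\|\ddot{\bm a}\|_\infty(t_k-t)^2$.
\end{proof}

\section{Problem formulation}\label{sec:problem}

The four problems in this section and the next are those of \cite{source}. The state takes values in $\IR^{n_x}$ and the control in $\IR^{n_u}$. The costs $E$ and $F$ are scalar, while $\bm f$, $\bm e$ and $\bm h$ take values in $\IR^{n_x}$, $\IR^{n_e}$ and $\IR^{n_h}$.

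\begin{prob}[Problem $P$]
Minimize $E(\bm x(0),\bm x(1))+\int_0^1F(\bm x(t),\bm u(t))\,dt$ over the pairs $(\bm x,\bm u)$ that satisfy $\dot{\bm x}=\bm f(\bm x,\bm u)$ and $\bm h(\bm x,\bm u)\le\bm0$ on $[0,1]$, together with $\bm e(\bm x(0),\bm x(1))=\bm0$.
\end{prob}

The unknowns of the discretization are the coefficients of two Bernstein polynomials $\bm x_N$ and $\bm u_N$. The dynamics are enforced up to a tolerance $\delta_P^N\ge0$.

\begin{prob}[Problem $P_N$]
Minimize $E(\bx_0,\bx_N)+w\sum_{k=0}^NF(\bx_k,\bu_k)$ over the coefficients that satisfy, for $k=0,\dots,N$,
\begin{gather}
\Big\|\sum_{j=0}^N\bx_jD_{j,k}-\bm f(\bx_k,\bu_k)\Big\|\le\delta_P^N,\label{eq:Ndyn}\\
\bm e(\bx_0,\bx_N)=\bm0,\qquad\bm h(\bx_k,\bu_k)\le\bm0.\label{eq:Ncon}
\end{gather}
\end{prob}

\section{Costate estimation for Problem $P$}\label{sec:costate}

\subsection{First order optimality conditions of Problem $P$}

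The following assumption is in force throughout.

\begin{asm}\label{asm:data}
The functions $E$, $F$, $\bm f$, $\bm e$ and $\bm h$ are of class $\cC^1$.
\end{asm}

Collect the state, control, costate and path multiplier in $\bm z=(\bm x,\bm u,\bm\lambda,\bm\mu)$, and let $\bm\nu\in\IR^{n_e}$ be the end point multiplier. Set
\[
\cL(\bm z)=F(\bm x,\bm u)+\bm\lambda^\top\bm f(\bm x,\bm u)+\bm\mu^\top\bm h(\bm x,\bm u),\qquad
G(\bm a,\bm b,\bm\nu)=E(\bm a,\bm b)+\bm\nu^\top\bm e(\bm a,\bm b).
\]
We denote by $\cL_x$ and $\cL_u$ the partial gradients of $\cL$. We denote by $G_0$ and $G_1$ the gradients of $G$ in its first and second arguments, evaluated at $(\bm x(0),\bm x(1),\bm\nu)$.

\begin{prob}[Problem $P_\lambda$]
Find $\bm z(\cdot)$ and $\bm\nu$ that satisfy on $[0,1]$ the boundary value problem
\begin{equation}\label{eq:bvp}
\dot{\bm x}=\bm f(\bm x,\bm u),\qquad\dot{\bm\lambda}=-\cL_x(\bm z),\qquad\bm\lambda(0)=-G_0,\qquad\bm\lambda(1)=G_1,
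\end{equation}
and the algebraic conditions
\begin{equation}\label{eq:alg}
\bm e(\bm x(0),\bm x(1))=\bm0,\quad\bm h(\bm x,\bm u)\le\bm0,\quad\bm\mu^\top\bm h(\bm x,\bm u)=0,\quad\bm\mu\ge\bm0,\quad\cL_u(\bm z)=\bm0.
\end{equation}
\end{prob}

A solution of Problem $P_\lambda$, or extremal, will be called \emph{regular} if $\bm x,\bm\lambda\in\cC^1$ and $\bm u,\bm\mu\in\cC^0$. This is the smoothness required in \cite[Assumption 2]{source}.

\subsection{KKT conditions of Problem $P_N$}

Attach multipliers $\blam_k$, $\bmu_k$ and $\bnu$ to the dynamics (taken as equalities), the path constraints and the end point constraint. Define
\begin{equation}\label{eq:scale}
\tlam_k=\blam_k/w,\qquad\tmu_k=\bmu_k/w,\qquad\bz_k=(\bx_k,\bu_k,\tlam_k,\tmu_k),\qquad k=0,\dots,N.
\end{equation}
The Bernstein polynomial with coefficients $\bz_k$ is then $\bm z_N=(\bm x_N,\bm u_N,\bm\lambda_N/w,\bm\mu_N/w)$, and the Lagrangian of the NLP is
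\begin{equation}\label{eq:LN}
\cL_N=G(\bx_0,\bx_N,\bnu)+w\sum_{k=0}^N\cL(\bz_k)-w\sum_{k,j=0}^ND_{k,j}\,\bx_k^\top\tlam_j .
\end{equation}
In particular, $\partial\cL_N/\partial\bu_k=w\cL_u(\bz_k)$. The relaxed KKT system involves a second tolerance $\delta_D^N\ge0$. In stating it, we have divided the three conditions in \eqref{eq:Nalg} by the factor $w$ that they carry in \cite{source}.

\begin{prob}[Problem $P_{N\lambda}$]
Find $\bx_k,\bu_k,\blam_k,\bmu_k$ and $\bnu$ that satisfy \eqref{eq:Ndyn}, \eqref{eq:Ncon} and, for $k=0,\dots,N$,
\begin{gather}
|\tmu_k^\top\bm h(\bx_k,\bu_k)|\le\delta_D^N,\qquad\tmu_k\ge-\delta_D^N\bm1,\qquad\|\cL_u(\bz_k)\|\le\delta_D^N,\label{eq:Nalg}\\
\Big\|\frac{\partial\cL_N}{\partial\bx_k}\Big\|\le
\begin{cases}w\,\delta_D^N,&0<k<N,\\ \delta_D^N,&k\in\{0,N\}.\end{cases}\label{eq:Nstat}
\end{gather}
\end{prob}

We now introduce the variables on which the proof rests. For $k=1,\dots,N$, average two neighboring coefficients, with the weights in opposite orders for the state and the multiplier:
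\begin{equation}\label{eq:qp}
\bm q_k=kw\,\bx_{k-1}+(1-kw)\,\bx_k,\qquad
\bm p_k=(1-kw)\,\tlam_{k-1}+kw\,\tlam_k .
\end{equation}
Complete the two sequences by
\begin{equation}\label{eq:ends}
(\bm q_0,\bm p_0)=(\bx_0,-\bar G_0),\qquad(\bm q_{N+1},\bm p_{N+1})=(\bx_N,\bar G_1),
\end{equation}
where $\bar G_0$ and $\bar G_1$ are the gradients of $G$ in its first and second arguments at $(\bx_0,\bx_N,\bnu)$.

\begin{lem}[Telescoping form]\label{lem:tele}
For arbitrary coefficients and multipliers, and for all $k=0,\dots,N$,
\begin{equation}\label{eq:tele}
w\sum_{j=0}^N\bx_jD_{j,k}=\bm q_{k+1}-\bm q_k,\qquad
\frac{\partial\cL_N}{\partial\bx_k}=\bm p_{k+1}-\bm p_k+w\cL_x(\bz_k).
\end{equation}
\end{lem}

\begin{proof}
Put $\bx_{-1}=\bx_{N+1}=\bm0$, $\tlam_{-1}=-\bar G_0$ and $\tlam_{N+1}=\bar G_1$. Then \eqref{eq:qp} also holds for $k=0$ and $k=N+1$, and subtraction gives
\begin{align}
(\bm q_{k+1}-\bm q_k)/w&=k(\bx_k-\bx_{k-1})+(N-k)(\bx_{k+1}-\bx_k),\label{eq:dq}\\
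(\bm p_{k+1}-\bm p_k)/w&=(N+1-k)(\tlam_k-\tlam_{k-1})+(k+1)(\tlam_{k+1}-\tlam_k).\label{eq:dp}
\end{align}
By \eqref{eq:D}, for $0\le j\le N$ the coefficient of $\bx_j$ in \eqref{eq:dq} is $D_{j,k}$, and that of $\tlam_j$ in \eqref{eq:dp} is $-D_{k,j}$. The two added multipliers contribute $\bar G_0$ to $\bm p_1-\bm p_0$ and $\bar G_1$ to $\bm p_{N+1}-\bm p_N$. These are exactly the derivatives of the term $G$ in \eqref{eq:LN}.
\end{proof}

\section{Feasibility and consistency of Problem $P_{N\lambda}$}\label{sec:results}

We first sample a regular extremal to obtain a solution of Problem $P_{N\lambda}$. We then sum \eqref{eq:tele} to go in the opposite direction. The two results together form the Covector Mapping Theorem.

\begin{thm}[Feasibility]\label{thm:feas}
Let Assumption~\ref{asm:data} hold, let $(\bm z,\bm\nu)$ be a regular solution of Problem $P_\lambda$, and let $N\ge1$. If
\begin{equation}\label{eq:tol}
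\delta_P^N\ge W_{\dot x}(N^{-1}),\qquad\delta_D^N\ge W_{\dot\lambda}(N^{-1})+\frac2N\|\dot{\bm\lambda}\|_\infty,
\end{equation}
then $\bz_k=\bm z(t_k)$ and $\bnu=\bm\nu$ define, through \eqref{eq:scale}, a solution of Problem $P_{N\lambda}$. For each $\bm a\in\{\bm x,\bm u,\bm\lambda,\bm\mu\}$, the corresponding block of $\bm z_N$ is within $\frac54W_a(N^{-1/2})$ of $\bm a$ on $[0,1]$.
\end{thm}

\begin{proof}
Conditions \eqref{eq:Ncon} and \eqref{eq:Nalg} follow from \eqref{eq:alg} at the nodes, and the last assertion is Lemma~\ref{lem:bernstein}. It remains to check \eqref{eq:Ndyn} and \eqref{eq:Nstat}.

Write each difference of samples as the integral of a derivative over an interval of length $1/N$. The two weights in \eqref{eq:dq} add up to $N$, so its right side is a weighted average of $\dot{\bm x}$ over points within $1/N$ of $t_k$. It therefore differs from $\dot{\bm x}(t_k)=\bm f(\bx_k,\bu_k)$ by at most $W_{\dot x}(N^{-1})$, which gives \eqref{eq:Ndyn}. The weights in \eqref{eq:dp} add up to $N+2$, so for $0<k<N$ its right side is $(1+\frac2N)\bm v$, with $\bm v$ a similar average of $\dot{\bm\lambda}$. Since $\cL_x(\bz_k)=-\dot{\bm\lambda}(t_k)$,
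\[
\frac1w\Big\|\frac{\partial\cL_N}{\partial\bx_k}\Big\|\le\|\bm v-\dot{\bm\lambda}(t_k)\|+\frac2N\|\bm v\|\le\delta_D^N .
\]
Finally, the boundary conditions in \eqref{eq:bvp} say that $\tlam_{-1}=\tlam_0$ and $\tlam_{N+1}=\tlam_N$. For $k\in\{0,N\}$, the right side of \eqref{eq:dp} is thus a single difference of samples of $\bm\lambda$, with weight one. Hence $\|\partial\cL_N/\partial\bx_k\|\le2w\|\dot{\bm\lambda}\|_\infty\le\delta_D^N$.
\end{proof}

\begin{cor}\label{cor:C2}
If $\bm x,\bm\lambda\in\cC^2$ in Theorem~\ref{thm:feas}, one may take $\delta_P^N=\|\ddot{\bm x}\|_\infty/N$ and $\delta_D^N=(\|\ddot{\bm\lambda}\|_\infty+2\|\dot{\bm\lambda}\|_\infty)/N$. If also $\bm u,\bm\mu\in\cC^2$, then $\|\bm z_N-\bm z\|_\infty\le\|\ddot{\bm z}\|_\infty/(8N)$.
\end{cor}

\begin{proof}
Use $W_{\dot a}(\delta)\le\delta\|\ddot{\bm a}\|_\infty$ and the second part of Lemma~\ref{lem:bernstein}.
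\end{proof}

For the converse, consider a solution of Problem $P_{N\lambda}$ for each sufficiently large $N$.

\begin{asm}\label{asm:conv}
There are a continuous function $\bm z=(\bm x,\bm u,\bm\lambda,\bm\mu)$ on $[0,1]$ and a vector $\bm\nu$ such that $\max_k\|\bz_k-\bm z(t_k)\|\to0$ and $\bnu\to\bm\nu$ as $N\to\infty$.
\end{asm}

Assumptions 3 and 4 of \cite{source} imply Assumption~\ref{asm:conv}, since they include the convergence of $\bnu$ and the uniform convergence of the control polygons, whose values at $t_k$ are the $\bz_k$. They require in addition that $\bm x,\bm\lambda\in\cC^1$ and that the slopes of the corresponding polygons converge uniformly to $\dot{\bm x}$ and $\dot{\bm\lambda}$.

\begin{thm}[Consistency]\label{thm:cons}
Let Assumption~\ref{asm:data} hold, and let a sequence of solutions of Problem $P_{N\lambda}$, with $\delta_P^N,\delta_D^N\to0$, satisfy Assumption~\ref{asm:conv}. Then $(\bm z,\bm\nu)$ is a regular solution of Problem $P_\lambda$, and $\bm z_N\to\bm z$ uniformly on $[0,1]$.
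\end{thm}

\begin{proof}
Put $\bm y_k=(\bm q_k,\bm p_k)$ and $\bm\Phi=(\bm f,-\cL_x)$. By Lemma~\ref{lem:tele}, \eqref{eq:Ndyn} and \eqref{eq:Nstat}, for $m=1,\dots,N+1$,
\begin{equation}\label{eq:sum}
\Big\|\bm y_m-\bm y_0-w\sum_{k=0}^{m-1}\bm\Phi(\bz_k)\Big\|
\le\sum_{k=0}^N\big\|\bm y_{k+1}-\bm y_k-w\bm\Phi(\bz_k)\big\|
\le\delta_P^N+3\delta_D^N .
\end{equation}
As $\bm\Phi$ is uniformly continuous on bounded sets, $\max_k\|\bm\Phi(\bz_k)-\bm\Phi(\bm z(t_k))\|\to0$. Moreover, $t_k\in[kw,(k+1)w]$, so $w\sum_{k<m}\bm\Phi(\bm z(t_k))$ is a Riemann sum over $[0,mw]$. Consequently, whenever $m=m(N)$ satisfies $mw\to t$,
\begin{equation}\label{eq:limit}
\bm y_m\longrightarrow\bm y(t):=(\bm x(0),-G_0)+\int_0^t\bm\Phi(\bm z(s))\,ds .
\end{equation}

Fix $t\in[0,1]$ and take $m=\max\{1,\lceil Nt\rceil\}$. Both $\bz_{m-1}$ and $\bz_m$ tend to $\bm z(t)$. By continuity, \eqref{eq:Ncon} and \eqref{eq:Nalg} at $k=m$ give \eqref{eq:alg} at $t$. The convex combinations \eqref{eq:qp} tend to $\bm x(t)$ and $\bm\lambda(t)$, so \eqref{eq:limit} gives $(\bm x(t),\bm\lambda(t))=\bm y(t)$. Thus $\bm x,\bm\lambda\in\cC^1$, and the first three equations in \eqref{eq:bvp} hold. Taking instead $m=N+1$ in \eqref{eq:limit} gives $\bm y(1)=(\bm x(1),G_1)$ by \eqref{eq:ends}, which is the fourth. The uniform convergence of $\bm z_N$ follows from Lemma~\ref{lem:bernstein}.
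\end{proof}

\begin{thm}[Covector Mapping Theorem]\label{thm:cmt}
Under Assumption~\ref{asm:data}, the correspondence
\begin{equation}\label{eq:map}
\big(\bx_k,\,\bu_k,\,(N+1)\blam_k,\,(N+1)\bmu_k,\,\bnu\big)\longleftrightarrow
\big(\bm x(t_k),\,\bm u(t_k),\,\bm\lambda(t_k),\,\bm\mu(t_k),\,\bm\nu\big),
\end{equation}
$k=0,\dots,N$, has the following properties.
\begin{enumerate}
\item[(i)] For every $N\ge1$, it takes each regular solution of Problem $P_\lambda$ to a solution of Problem $P_{N\lambda}$ with
\[
\delta_P^N=C_P\,W_{\dot x}(N^{-1}),\qquad\delta_D^N=C_D\max\{W_{\dot\lambda}(N^{-1}),N^{-1}\},
\]
for any constants $C_P\ge1$ and $C_D\ge1+2\|\dot{\bm\lambda}\|_\infty$.
\item[(ii)] If solutions of Problem $P_{N\lambda}$, with $\delta_P^N,\delta_D^N\to0$, satisfy Assumption~\ref{asm:conv}, then the limit of their images is a regular solution of Problem $P_\lambda$. The polynomials $\bm x_N$, $\bm u_N$, $\bm\lambda_N/w$ and $\bm\mu_N/w$ converge uniformly to its state, control, costate and path multiplier, and $\bnu$ converges to its end point multiplier.
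\end{enumerate}
\end{thm}

\begin{proof}
The tolerances in (i) satisfy \eqref{eq:tol}, so Theorem~\ref{thm:feas} applies. The left side of \eqref{eq:map} is $(\bz_k,\bnu)$, so (ii) restates Theorem~\ref{thm:cons}.
\end{proof}

\begin{rem}
Theorems~\ref{thm:feas}--\ref{thm:cmt} and Corollary~\ref{cor:C2} contain the statements with the same numbers in \cite{source}. The two identities \eqref{eq:tele}, valid at every index, take the place of the case-by-case formulas in Lemmas 5 and 6 of that paper. The single inequality \eqref{eq:sum} replaces the estimates for the state, the costate and the end points in Steps 1, 3 and 5 of its consistency proof, along with the slope and Lipschitz bounds on which those steps rely.
\end{rem}

\section{Examples}\label{sec:examples}

Both examples use a scalar problem with a parameter $\gamma\ge0$: minimize $\frac12\int_0^1u^2\,dt$ subject to $\dot x=\gamma u$, $x(0)=0$ and $u-1\le0$. The only solution of Problem $P_\lambda$ is $\bm z=\bm0$, $\nu=0$. Given $c_N>0$, take
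\begin{equation}\label{eq:example}
\bar x_k=\bar u_k=\tilde\mu_k=\bar\nu=0,\qquad
\tilde\lambda_k=c_N(-1)^k\binom Nk\Big/\binom N{\lfloor N/2\rfloor}.
\end{equation}
Since $(N+1-k)\binom N{k-1}=k\binom Nk$ and $\bar G_0=\bar G_1=0$, all the $p_k$ vanish. Also $\cL_x=0$ and $\cL_u(\bz_k)=\gamma\tilde\lambda_k$. By Lemma~\ref{lem:tele}, \eqref{eq:example} solves Problem $P_{N\lambda}$ for any $\delta_P^N\ge0$ and $\delta_D^N\ge\gamma c_N$. The largest $|\tilde\lambda_k|$ equals $c_N$. Because the signs alternate, the control polygon of the $\tilde\lambda_k$ has a slope of magnitude at least $Nc_N$.

\subsection{Example 1: convergent multipliers with divergent slopes}
Let $\gamma=1$ and $c_N=\delta_P^N=\delta_D^N=N^{-1/2}$. Assumption~\ref{asm:conv} holds, so Theorem~\ref{thm:cons} applies. The largest slope has magnitude at least $\sqrt N$, so Assumption 4 of \cite{source} fails. Hence Assumption~\ref{asm:conv} is strictly weaker than the original convergence hypotheses, even among solutions of Problem $P_{N\lambda}$.

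\subsection{Example 2: bounded multipliers that do not converge}
Let $\gamma=0$ and $c_N=1$. Then \eqref{eq:example} is an exact KKT point for every $N$, and all the $\bz_k$ are bounded. Yet $\max_k|\tilde\lambda_k-\lambda(t_k)|=1$ for the unique costate $\lambda=0$. The convergence of the coefficients in Assumption~\ref{asm:conv} therefore does not follow from boundedness alone.

\section{Conclusions}\label{sec:conclusions}

For the Bernstein discretization with constraints at the control points, the dynamics and the state stationarity conditions telescope once neighboring coefficients are averaged. The transversality data are the two ends of the telescoping sum, which explains why the KKT system needs no added closure conditions. This reduces the consistency part of the Covector Mapping Theorem of \cite{source} to the convergence of a Riemann sum. It also shows that, for $\cC^1$ data and vanishing tolerances, uniform convergence of the coefficients and scaled multipliers, together with convergence of the end point multiplier, is enough to make the limit an extremal.

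\end{document}
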